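# Gap-Independent Warm Starts for Almost All Weights in Convex Quadratic Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a one-step interior-point warm start for convex quadratic problems with $p$ criteria, whose known guarantee shrinks in proportion to the duality gap. For feasible iterates, and for bounded infeasible ones, we show that all weight changes of size $\delta$ succeed at every gap, except from a set of weights of volume $O(\delta)$. If all scalarizations, including those with zero weights, are strictly feasible, then $O(\log^{p-1}(1/\varepsilon))$ stored iterates reach every weight to accuracy $\varepsilon$ in one step, and this exponent is optimal. The constants grow with the number of pieces of the solution map, which can be exponential in the dimension.

## 1 Introduction

The efficient set of a convex multicriteria problem is usually approximated by minimizing many weighted sums of the criteria. These scalar problems differ only in their objective, so it is natural to turn an interior-point iterate of one into an iterate of another. The cost of this approach depends on how far the weights may move in one such *warm start*. This paper determines that distance for almost all weights, up to factors that do not depend on the duality gap.

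Heermann, Weyers and Fliege [12] treat convex quadratic criteria. Their main result [12, Theorem 12] guarantees a successful warm start for perturbations up to a multiple of the duality measure $\mu$. The multiple involves several condition numbers. In their experiments the possible perturbations do not appear to tend to zero with $\mu$, and they leave this unexplained [12, Section 7.3].

We prove three results for the same warm-start step. We state them here for feasible iterates in a fixed wide neighborhood, with $n$ variables and $p$ criteria. Bounded infeasible iterates are covered at the price of replacing one factor $n$ by a larger number.

1. *One scalar problem* (Theorem 5). At every $\mu$, an iterate with primal part $x$ absorbs objective perturbations of order $\varrho/(n(1+\|x\|_2))$, where $\varrho$ is the distance to a change of the active set. For a positive definite objective with a random linear term, $\varrho$ is likely to be at least inverse polynomial in $n$ and in the size and conditioning of the data (Theorem 6).
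2. *The main result* (Theorem 10). Suppose that the solution map consists of $K$ rational pieces. Outside a set of weights of volume at most $C_pKn^3\delta$, every iterate can be warm-started to every weight within distance $\delta$. This bound contains neither $\mu$ nor a condition number. It needs no nondegeneracy, strict complementarity or strong convexity.
3. *All weights* (Theorem 11). Let $K(\varepsilon)\le K$ be the least number of rational pieces, of degree at most $n$, that solve all scalarizations to accuracy $\varepsilon$. If the nearly optimal points are bounded, the number of iterates needed to reach all weights lies between $K(\varepsilon)$ and $K(\varepsilon)\,O(n^3L)^{p-1}$. Here $L$ is logarithmic in $1/\varepsilon$, in $n$, and in the sizes of the data and of these points. The exponent of the logarithm cannot be lowered (Theorem 13).

The number $K$ can be exponential in $n$, already for linear criteria [15]. We do not claim that the power $n^3$ is optimal.

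Guarantees proportional to $\mu$ go back to Yıldırım and Wright [23] and, for quadratic problems, to Fliege and Heseler [8]. Fliege [7] treats general convex criteria, and Bergou, Diouane and Kungurtsev [3] treat unconstrained strongly convex ones. Among recent papers, Harish [11] obtains a warm-start radius for second-order cone problems that may shrink with the gap, while [4, 5] construct other starting points and bound their residuals or their distance to the central path.

The closest work is that of Yıldırım and Todd [21, 22] and Yıldırım [20]. For linear and semidefinite problems, they compare the range of one Newton step with the range of the optimal basis or partition as $\mu\to0$. The idea that the active set governs the step is theirs. Theorem 5(c) is a non-asymptotic counterpart in which the quadratic term may also vary. We know of no earlier analogue of Theorems 10 and 11. For comparison, piecewise constant approximation of a one-parameter solution path takes $\Theta(\varepsilon^{-1/2})$ pieces in the worst case [10]. Measuring a method against the best piecewise description of a path is an idea we take from Allamigeon et al. [1].

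Section 2 fixes the setting, and Section 3 derives the basic estimate for the warm-start step. Section 4 gives criteria for one scalar problem. Section 5 turns to multicriteria problems and contains the main result. Section 6 counts the iterates needed for all weights.

## 2 The Interior-Point Setting

### 2.1 The Problem

A data instance $d=(A,b,Q,c)$ represents the problem
$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s. t.}\quad Ax=b,\ x\ge0 .$$
Throughout, $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has full row rank. We allow $m=0$. Norms without a subscript are Euclidean or spectral, and $\|v\|_Q^2:=v^TQv$.

A point $w=(x,\lambda,s)$ has the residuals and the duality measure
$$r_b=Ax-b,\qquad r_c=-Qx+A^T\lambda+s-c,\qquad \mu=x^Ts/n .$$
It is *feasible* if the residuals vanish and $(x,s)\ge0$, and *strictly feasible* if in addition $(x,s)>0$. A *solution* is a feasible point with $x^Ts=0$. We write $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$.

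### 2.2 The Iterates

Fix $\gamma\in\,]0,1]$ and $\kappa\ge0$. An *iterate* for $d$ is any point of
$$\mathcal N(\gamma,\kappa):=\{w\mid (x,s)>0,\ \ x_is_i\ge\gamma\mu\ \text{for all } i,\ \ \|(r_b,r_c)\|\le\kappa\mu\}.$$
This is the neighborhood $\mathcal N_{-\infty}(\gamma,\beta)$ of [12, 19], with $\kappa=\beta\|(r_b^0,r_c^0)\|/\mu_0$ determined by the starting point. Feasible methods have $\kappa=0$.

We use $R$ for a bound on the norms of the points under consideration, and put
$$\bar n:=n+2\kappa R .$$
For $\kappa=0$ we have $\bar n=n$, and $R$ plays no role before Section 6.

**Lemma 1** *Let $w$ be an iterate and $w^\circ$ a feasible point for $d$, both of norm at most $R$. Then*
$$s^Tx^\circ+x^Ts^\circ+\|x-x^\circ\|_Q^2\le\bar n\mu+(x^\circ)^Ts^\circ .$$

**Proof:** We have $s-s^\circ=Q(x-x^\circ)-A^T(\lambda-\lambda^\circ)+r_c$ and $A(x-x^\circ)=r_b$. Multiplying the first equation by $(x-x^\circ)^T$ gives
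$$s^Tx^\circ+x^Ts^\circ+\|x-x^\circ\|_Q^2=n\mu+(x^\circ)^Ts^\circ+r_b^T(\lambda-\lambda^\circ)-r_c^T(x-x^\circ).\tag{1}$$
The last two terms add up to at most $\kappa\mu\|w-w^\circ\|\le2\kappa R\mu$. □

**Remark 1** Strict feasibility provides a bound $R$. Let $(Q,c)$ range over a compact set of strictly feasible instances. A strictly feasible point remains so for nearby objectives after a small change of $s$. Hence these instances have uniformly bounded feasible points $w^\circ$ with $x_i^\circ,s_i^\circ\ge\iota$ for some $\iota>0$. By (1),
$$\iota\|(x,s)\|_1\le n\mu+(x^\circ)^Ts^\circ+\kappa\mu\|w-w^\circ\| .$$
Since $A$ has full row rank, $\|\lambda\|$ is bounded by an affine function of $\|(x,s)\|$ and $\kappa\mu$. So all iterates and all feasible points with sufficiently small duality measure have a common bound.

## 3 Warm-start Points

Consider a perturbation $\Delta d=(0,0,\Delta Q,\Delta c)$ such that $\tilde Q:=Q+\Delta Q$ is symmetric positive semidefinite. Its size is $\|\Delta d\|:=\max\{\|\Delta Q\|,\|\Delta c\|\}$. Given an iterate $w$ for $d$, the warm-start point of [12] is $\tilde w=w+\Delta w$, where
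$$\begin{bmatrix}-\tilde Q&A^T&I\\A&0&0\\S&0&X\end{bmatrix}\begin{bmatrix}\Delta x\\\Delta\lambda\\\Delta s\end{bmatrix}=\begin{bmatrix}g\\0\\0\end{bmatrix},\qquad g:=\Delta c+\Delta Qx .\tag{2}$$
The matrix is nonsingular, and $\tilde w$ has the same residuals for $d+\Delta d$ as $w$ has for $d$. Put
$$u:=X^{-1}\Delta x=-S^{-1}\Delta s .$$

Fix $\theta\in\,]0,1[$ and let $\tau:=\sqrt{1-\theta}$. We call the warm start *admissible* if $(\tilde x,\tilde s)>0$ and $\tilde x_i\tilde s_i\ge\theta x_is_i$ for all $i$.

**Lemma 2** *The warm start is admissible if and only if $\|u\|_\infty\le\tau$. In that case $\theta\mu\le\tilde\mu\le\mu$, and $\tilde w$ lies in the neighborhood $\mathcal N(\theta\gamma,\kappa/\theta)$ of $d+\Delta d$.*

**Proof:** We have $\tilde x_i=(1+u_i)x_i$ and $\tilde s_i=(1-u_i)s_i$, so $\tilde x_i\tilde s_i=(1-u_i^2)x_is_i$. This gives the equivalence and the bounds on $\tilde\mu$. Finally, $\tilde x_i\tilde s_i\ge\theta\gamma\mu\ge\theta\gamma\tilde\mu$ and $\kappa\mu\le(\kappa/\theta)\tilde\mu$. □

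Thus admissibility implies the conclusion of [12, Theorem 12]. Instead of estimating the inverse of the matrix in (2), we compare $\Delta w$ with a trial direction. All our sufficient conditions come from choosing that direction.

**Lemma 3** *Suppose that*
$$g=-\tilde Qa+A^Ty+z+h,\qquad Aa=0,\qquad |h^Tv|\le H\|v\|_{\tilde Q}\ \text{ for all } v\in\mathbb R^n .$$
*Then*
$$\|u\|\le\frac{\|Sa-Xz\|}{\gamma\mu}+\sqrt{\frac{\max\{a^Tz,0\}+H^2/4}{\gamma\mu}} .$$

**Proof:** Put $v=\Delta x-a$. Then $Av=0$ and $\Delta s-z=\tilde Qv-A^T(\Delta\lambda-y)+h$. Therefore
$$v^T(\Delta s-z)=\|v\|_{\tilde Q}^2+h^Tv\ge-H^2/4 .$$
Substituting $\Delta x=Xu$ and $\Delta s=-Su$ on the left, we obtain
$$\gamma\mu\|u\|^2\le\sum_ix_is_iu_i^2\le u^T(Sa-Xz)+a^Tz+H^2/4 .$$
The claim follows by the Cauchy–Schwarz inequality, since $t^2\le\alpha_1t+\alpha_2$ with $\alpha_1,\alpha_2\ge0$ implies $t\le\alpha_1+\sqrt{\alpha_2}$. □

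## 4 Warm-start Criteria

### 4.1 A Necessary Condition

Call $B\subseteq\{1,\dots,n\}$ a *pattern* of an instance if the instance has a solution with $x_i=0$ for $i\notin B$ and $s_i=0$ for $i\in B$. Let $\varrho(d)$ be the supremum of all $r\ge0$ such that the instances $d+\Delta d$ with $\|\Delta d\|\le r$ have a common pattern. If there is no such $r$, let $\varrho(d)=0$. No radius that is valid for all $\mu$ can exceed this number.

**Lemma 4** *Let $(w^\nu)$ be a bounded sequence of iterates for $d$ with $\mu_\nu\to0$. If all warm starts from these iterates with $\|\Delta d\|\le r$ are admissible, then $r\le\varrho(d)$.*

**Proof:** Passing to a subsequence, let $w^\nu$ converge to a solution $w^*$, and let $B$ be the support of $x^*$. Fix $\Delta d$ with $\|\Delta d\|\le r$. The warm-start points satisfy $0<\tilde x^\nu<2x^\nu$ and $0<\tilde s^\nu<2s^\nu$, and their residuals tend to zero. Since $A$ has full row rank, they are bounded. Any limit point is feasible for $d+\Delta d$ and satisfies $\tilde x\le2x^*$ and $\tilde s\le2s^*$. Hence $B$ is a pattern of $d+\Delta d$. □

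### 4.2 Sufficient Conditions

The next theorem replaces [12, Theorem 12]. Its third condition is a converse of Lemma 4 and does not involve $\mu$.

**Theorem 5** *Let $w$ be an iterate for $d$, and let $\ell\ge0$ be the least eigenvalue of $\tilde Q$. Each of the following conditions implies that the warm start is admissible:*

*(a) $\|Xg\|\le\gamma\tau\mu$;*

*(b) $\|g\|\le2\tau\sqrt{\gamma\ell\mu}$;*

*(c) $\|\Delta d\|\,(1+\|x\|)<\dfrac{\gamma\tau}{2\bar n}\,\varrho(d)$.*

*In (c), if $\kappa>0$, the number $R$ has to bound the norms of $w$ and of the solutions of $d':=(A,b,\tilde Q,c-\Delta Qx)$.*

**Proof:** In each case we show $\|u\|\le\tau$. For (a), use Lemma 3 with $z=g$ and $a,y,h$ zero. For (b), we may assume $\ell>0$, and we use $h=g$ and $H=\|g\|/\sqrt\ell$ with $a,y,z$ zero.

For (c), put $T=\bar n/(\gamma\tau)\ge1$. The two instances
$$(A,\,b,\,\tilde Q,\,c-\Delta Qx\pm Tg)$$
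are at distance at most $(1+T)\|\Delta d\|(1+\|x\|)<\varrho(d)$ from $d$. So they have solutions $w^\pm$ with a common pattern. The midpoint $\bar w$ of $w^+$ and $w^-$ is then a solution of $d'$.

The direction $(a,y,z):=(w^+-w^-)/(2T)$ satisfies
$$Aa=0,\qquad-\tilde Qa+A^Ty+z=g,\qquad a^Tz=0,\qquad|a_i|\le\bar x_i/T,\qquad|z_i|\le\bar s_i/T .$$
The point $w$ has the same residuals for $d'$ as for $d$. Lemma 1, applied to $d'$, therefore gives
$$\|Sa-Xz\|\le(s^T\bar x+x^T\bar s)/T\le\bar n\mu/T=\gamma\tau\mu .$$
Lemma 3 with $h=0$ completes the proof. □

**Remark 2** Condition (a) is a routine estimate, but it already contains [12, Theorem 12]. With our $\gamma$ in the role of their $\gamma_0$, the hypothesis there reads
$$\|\Delta d\|_\infty\le\frac{\gamma(1-\theta)\mu}{2\sqrt n\,\Xi^2\,\psi(A)} .$$
Here $\psi(A)\ge1$, and $\Xi\ge\max\{1,\|x\|\}$ is the bound in [12, (39)]. Condition (a) follows because $\|Xg\|\le\|x\|\,\|g\|_\infty\le2\Xi^2\|\Delta d\|_\infty$.

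As in [12], one can also pass to $\hat d=(A,b+r_b,Q,c+r_c)$, for which $w$ is feasible. Then (c) applies with $\varrho(\hat d)$ and $n$ in place of $\varrho(d)$ and $\bar n$.

**Remark 3** Conditions (b) and (c) are sharp. For (b), take $n=1$, $m=0$, $Q=\ell>0$, $c=0$, $\gamma=1$ and $\Delta Q=0$. Then $s=\ell x=\sqrt{\ell\mu}$ and $u=-\Delta c/(2\sqrt{\ell\mu})$, so (b) is also necessary.

For (c), take $n\ge3$, $Q=I$, $c=e_1+e_2$, and the constraints $x_j=(x_1+x_2)/\sqrt{n-2}$ for $j\ge3$. The feasible cone has two generators $h^1,h^2$ with $\|h^i\|=\sqrt2$ and $c^Th^i=1$. Hence $\varrho(d)\ge1/\sqrt2$, with $B=\emptyset$. For $t>0$ put
$$x=t(h^1+h^2),\quad n\mu=2t+6t^2,\quad s_1=s_2=\frac{\gamma\mu}{t},\quad x_js_j=\frac{n-2\gamma}{n-2}\,\mu\ \ (j\ge3).$$
The vector $s-x-c$ is orthogonal to $h^1\pm h^2$, so this defines a feasible iterate. For $\Delta c=\delta(e_2-e_1)$ and $\Delta Q=0$, system (2) gives $u_1=\delta/(t+s_1)$, which tends to $n\delta/(2\gamma)$ as $t\to0$. So the constant in (c) cannot be raised by more than a factor of $8$.

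### 4.3 Random Data

We now show that $\varrho(d)$ is seldom small when $Q$ is positive definite. The argument adapts the isolation technique of [14, 2]; see [9] for stability radii over 0/1 polytopes.

Let $\zeta(A)$ be the maximum of $\|h\|/|h_i|$ over all nonzero $h\in\ker A$ of inclusion-minimal support and all $i$ in that support. Let $\zeta(A)=1$ if $\ker A=\{0\}$. This is a circuit imbalance measure [6]. It is at most $\sqrt{m+1}$ for totally unimodular $A$.

**Theorem 6** *Let $Q$ have least eigenvalue $\ell>0$, let $Ax=b$, $x\ge0$ be solvable, and put $\Gamma=\zeta(A)\sqrt{\|Q\|/\ell}$. Let the entries of $c$ be independent, with densities bounded by $\phi$, and let $x^*(c)$ be the minimizer. For every $r>0$, with probability at least $1-2n\phi\Gamma r$,*
$$\varrho(d)\ge\frac12\min\Big\{\ell,\ \frac r{1+\|x^*(c)\|}\Big\}.$$

**Proof:** By strong convexity, $x^*(\cdot)$ is Lipschitz with constant $1/\ell$. For an index set $B$, let the columns of $V$ be a basis of $U_B=\{h\in\ker A\mid h_i=0 \text{ for } i\notin B\}$. Put $W_B=V(V^TQV)^{-1}V^T$, or $W_B=0$ if $U_B=\{0\}$. Whenever $x^*(c)$ has support $B$, it equals $x^B-W_Bc$ with $x^B$ independent of $c$. So along each line, $x^*$ is continuous and piecewise affine, with pieces of this form.

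We claim that
$$\|W_Be_i\|\le\Gamma\,(W_B)_{ii}.\tag{3}$$
If $(W_B)_{ii}=0$, this holds because $W_B$ is positive semidefinite. Otherwise, note that $h^TQW_Be_i=h_i$ for all $h\in U_B$. By the Cauchy–Schwarz inequality, $W_Be_i/(W_B)_{ii}$ therefore minimizes $\|h\|_Q$ over $h\in U_B$ with $h_i=1$. The space $U_B$ is spanned by vectors of minimal support, so one competitor has norm at most $\zeta(A)$. This proves (3).

By (3), $x_i^*$ is nonincreasing in every direction $\Gamma re_i+v$ with $\|v\|\le r$. For all such $v$ it follows that
$$x_i^*(c+\Gamma re_i)\le x_i^*(c+v)\le x_i^*(c-\Gamma re_i).$$
Call $i$ *critical* if the left side is zero and the right side is positive. With the other entries of $c$ fixed, $x_i^*$ is nonincreasing in $c_i$. So $i$ is critical only for $c_i$ in an interval of length $2\Gamma r$. With probability at least $1-2n\phi\Gamma r$ no index is critical, and then all $x^*(c+v)$ with $\|v\|\le r$ have the same support $B$.

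Assume this event, and let $\|\Delta d\|$ be at most the claimed lower bound. Then $\tilde Q$ is positive definite, so $d+\Delta d$ has a solution $w'$. This point also solves $(A,b,Q,c+v)$ with $v=\Delta c+\Delta Qx'$. Consequently
$$\|v\|\le\|\Delta d\|\big(1+\|x^*(c)\|+\|v\|/\ell\big)\le r/2+\|v\|/2 .$$
Thus $\|v\|\le r$, the support of $x'$ is $B$, and $B$ is a pattern of $d+\Delta d$. □

## 5 An Application: Multicriteria Optimization

### 5.1 The Problem

Consider $p\ge2$ criteria $\frac12x^TQ_jx+c_j^Tx$ with symmetric positive semidefinite $Q_j$, subject to $Ax=b$, $x\ge0$. The weights and the scalar problems are
$$Z=\Big\{\omega\in\mathbb R^p\ \Big|\ \omega>0,\ \sum_j\omega_j=1\Big\},\qquad d_\omega=\Big(A,\,b,\,\sum_j\omega_jQ_j,\,\sum_j\omega_jc_j\Big).$$
We assume that every $d_\omega$, $\omega\in Z$, has a solution. These solutions yield the properly efficient points [12, Section 5.2]. We identify $\omega$ with its first $k:=p-1$ coordinates, and we measure distances and volumes in $\mathbb R^k$.

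A *chart* is a rational map $\omega\mapsto w^\circ(\omega)$ whose components have a common denominator $q$, with $q$ and all numerators of degree at most $n$. It is *$\varepsilon$-valid* at $\omega$ if $q(\omega)\neq0$ and $w^\circ(\omega)$ is feasible for $d_\omega$ with duality measure at most $\varepsilon$. Let $K(\varepsilon)$ be the least size of a family of charts that contains an $\varepsilon$-valid one for every $\omega\in Z$. Put $K:=K(0)$.

**Lemma 7** *For all $\varepsilon\ge0$ we have $K(\varepsilon)\le K\le\binom{2n}{n}$.*

**Proof:** The first inequality is clear. The $n+m$ equations $r_b=0$, $r_c=0$ have full row rank, and the columns belonging to $\lambda$ are independent. Choose a solution of $d_\omega$ for which $(x,s)$ has minimal support. The columns in this support and those of $\lambda$ are together independent, since a dependency would let us reduce the support. Extend them to a basis. It contains exactly $n$ of the $2n$ columns of $(x,s)$.

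Only $n$ of the equations depend on $\omega$, and they do so affinely. By Cramer's rule, the basic solution for a fixed choice of columns is a chart. □

The proof also shows that $K$ is at most the number of optimal bases that actually occur.

### 5.2 Comparing Two Weights

When the quadratic term varies with $\omega$, solutions no longer move along lines, and the regions with a common pattern are curved. The following lemma handles this by comparing two reference points coordinate by coordinate. From now on,
$$\eta:=\frac{\gamma\tau}{5\bar n},\qquad\Lambda:=1+\sum_j\|Q_j\| .$$

**Lemma 8** *Let $\omega,\tilde\omega\in Z$. Let $w$ be an iterate for $d_\omega$, and let $w^\circ$ be feasible for $d_\omega$ with duality measure at most $\mu$, both of norm at most $R$. Let $\tilde w^\circ$ have zero residuals for $d_{\tilde\omega}$. Suppose that for some $\sigma\in[0,\eta\mu/(3R)]$ and all $i,j$,*
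$$|\tilde x_i^\circ-x_i^\circ|\le\eta x_i^\circ+\sigma,\qquad|\tilde s_i^\circ-s_i^\circ|\le\eta s_i^\circ+\sigma,\qquad|\tilde\omega_j-\omega_j|\le\max\Big\{\eta\sqrt{\omega_j\tilde\omega_j},\ \frac\sigma{2R\Lambda}\Big\}.$$
*Then the warm start from $w$ to $d_{\tilde\omega}$ is admissible.*

**Proof:** Let $Q$ and $\tilde Q$ be the matrices of $d_\omega$ and $d_{\tilde\omega}$. Lemma 1 gives
$$s^Tx^\circ+x^Ts^\circ+\|x-x^\circ\|_Q^2\le2\bar n\mu.\tag{4}$$
Put $(a,y,z^\circ)=\tilde w^\circ-w^\circ$. Subtracting the equations satisfied by the two reference points yields $Aa=0$ and
$$g=-\tilde Qa+A^Ty+z^\circ+\sum_j(\tilde\omega_j-\omega_j)Q_j(x-x^\circ).$$
Split the sum as $h+z'$, where $h$ collects the terms with $|\tilde\omega_j-\omega_j|\le\eta\sqrt{\omega_j\tilde\omega_j}$. Then $\|z'\|\le\sigma$, so $z:=z^\circ+z'$ satisfies $|z_i|\le\eta s_i^\circ+2\sigma$. By the Cauchy–Schwarz inequality,
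$$|h^Tv|\le\eta\sum_j\sqrt{\tilde\omega_j}\,\|v\|_{Q_j}\sqrt{\omega_j}\,\|x-x^\circ\|_{Q_j}\le\eta\,\|v\|_{\tilde Q}\,\|x-x^\circ\|_Q .$$
In view of (4), we may take $H^2=2\eta^2\bar n\mu$ in Lemma 3. Using (4), $3\sigma R\le\eta\mu$ and $\mu\le R^2$, we also find
$$\|Sa-Xz\|\le2\eta\bar n\mu+3\sigma R\le3\eta\bar n\mu,$$
$$a^Tz\le\eta^2n\mu+3\eta\sigma\sqrt n\,R+2n\sigma^2\le3\eta^2n\mu .$$
Lemma 3 now gives $\|u\|\le3\eta\bar n/\gamma+\eta\sqrt{7\bar n/(2\gamma)}\le5\eta\bar n/\gamma=\tau$. □

### 5.3 The Perturbation Size

It remains to show that a chart seldom changes quickly in relative terms. We use a classical inequality of the type proved by Loomis [13], and include a proof for convenience.

**Lemma 9** *Let $P\ne0$ be a real polynomial of degree at most $n$ in one variable, and let $\alpha>0$. The set $\{t\in\mathbb R\mid|P'(t)|\ge\alpha|P(t)|\}$ has measure at most $2\pi n/\alpha$.*

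**Proof:** Let $z_1,\dots,z_\nu$ be the roots of $P$, with those in the upper half-plane replaced by their conjugates. Put $F(z)=\sum_j(z-z_j)^{-1}$. Away from the poles, $P'/P=\operatorname{Re}F$ on the real line, and $\operatorname{Im}F\le0$ on the closed upper half-plane.

The rational function $\Phi=F/(F-\mathrm i\alpha)$ therefore has modulus at most $1$ on that half-plane, and so has no poles there. Moreover,
$$\operatorname{Re}\Phi=\frac{|F|^2-\alpha\operatorname{Im}F}{|F|^2-2\alpha\operatorname{Im}F+\alpha^2}$$
is nonnegative there, and it is at least $1/2$ where $|F|\ge\alpha$. At infinity, $\Phi(z)=\mathrm i\nu/(\alpha z)+O(|z|^{-2})$. Cauchy's theorem on large half-discs gives $\int_{\mathbb R}\operatorname{Re}\Phi\,dt=\pi\nu/\alpha$, and the claim follows. □

We also need Wongkew's bound on tubes [18], in the following form. *For each $k$ there is a constant $c_k$ such that, if $P\neq0$ is a polynomial of degree at most $n$ on $\mathbb R^k$ and $n\delta\le1$, then the points of $[0,1]^k$ within distance $\delta$ of the zero set of $P$ have volume at most $c_kn\delta$.*

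With this we can prove our main result.

**Theorem 10** *If $\kappa>0$, let $R$ bound the norms of the solutions of all $d_\omega$, and consider only iterates of norm at most $R$. If $\kappa=0$, no bound is needed. For every $\delta>0$ there is a set $E_\delta\subseteq Z$ with*
$$\operatorname{vol}E_\delta\le C_p\,\frac{Kn^2\bar n}{\gamma\tau}\,\delta ,$$
*where $C_p$ depends only on $p$, such that the following holds. For every $\omega\in Z\setminus E_\delta$, every iterate for $d_\omega$, whatever its duality measure, and every $\tilde\omega\in Z$ with $\|\tilde\omega-\omega\|\le\delta$, the warm start to $d_{\tilde\omega}$ is admissible.*

**Proof:** If $n\delta>1$, take $E_\delta=Z$. Otherwise, fix $K$ charts as in the definition of $K$. Discard those that are $0$-valid only on a null set, and put these null sets into $E_\delta$. The residuals of each remaining chart are rational functions that vanish on a set of positive measure. Hence they vanish wherever the denominator is nonzero.

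Let $\mathcal P$ consist of the polynomials $\omega_1,\dots,\omega_p$, the denominators of the remaining charts, and those numerators of their components $x_i^\circ,s_i^\circ$ that are not identically zero. Then $|\mathcal P|\le p+(2n+1)K$. Put $\alpha=\eta/(4\sqrt k\,\delta)$. For $P\in\mathcal P$, consider the closed set
$$V_P=\Big\{\omega\in\mathbb R^k\ \Big|\ \max_l|\partial_lP(\omega)|\ge\alpha|P(\omega)|\Big\},$$
which contains the zeros of $P$. Add to $E_\delta$ all weights within distance $\delta$ of some $V_P$.

We first bound the volume. On almost every line parallel to a coordinate axis, $P$ is not identically zero. Lemma 9 and Fubini's theorem thus give $\operatorname{vol}(V_P\cap[0,1]^k)\le2\pi kn/\alpha$. A point outside $V_P$ but within distance $\delta$ of it is within distance $\delta$ of its boundary. That boundary lies in the union of the zero sets of the $2k$ nonzero polynomials $\partial_lP\pm\alpha P$. By Wongkew's bound,
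$$\operatorname{vol}E_\delta\le\big(p+(2n+1)K\big)\Big(\frac{8\pi k^{3/2}}\eta+2kc_k\Big)n\delta .$$
Since $1/\eta=5\bar n/(\gamma\tau)\ge1$, this has the stated form.

Now let $\omega\notin E_\delta$ and $\|\tilde\omega-\omega\|\le\delta$. On the segment between the two weights, every $P\in\mathcal P$ is nonzero and satisfies $\|\nabla\log|P|\|\le\sqrt k\,\alpha$. Therefore
$$\mathrm e^{-\eta/4}\le P(\tilde\omega)/P(\omega)\le\mathrm e^{\eta/4}.$$
Choose a remaining chart that is $0$-valid at $\omega$, and let $w^\circ$ and $\tilde w^\circ$ be its values at $\omega$ and $\tilde\omega$. Each $x_i^\circ$ and $s_i^\circ$ is either identically zero or changes by a factor between $\mathrm e^{-\eta/2}$ and $\mathrm e^{\eta/2}$. Its relative change is thus at most $\eta$. Likewise,
$$|\tilde\omega_j-\omega_j|\le2\sinh(\eta/8)\sqrt{\omega_j\tilde\omega_j}\le\eta\sqrt{\omega_j\tilde\omega_j}.$$
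Lemma 8 applies with $\sigma=0$. □

Letting $\delta\to0$, we see that almost every weight has a positive warm-start radius that is valid for all $\mu$. This accounts for the behavior reported in [12, Section 7.3].

**Remark 4** The order $\delta$ is optimal. Suppose that each $d_\omega$ has a bounded sequence of iterates with $\mu\to0$. The proof of Lemma 4 shows that $E_\delta$ must contain every $\omega$ for which the instances with weights within distance $\delta$ have no common pattern. For $p=2$ and small $\delta$, each weight at which the pattern must change therefore contributes an interval of length $2\delta$.

## 6 Complexity

### 6.1 The Number of Stored Iterates

Near the exceptional weights the admissible steps become short. We now show that at a fixed accuracy this costs only logarithmic factors.

We use Warren's theorem in the following form [17, 16]. *If $M\ge k$, then $M$ polynomials of degree at most $n$ on $\mathbb R^k$ realize at most $(8\mathrm enM/k)^k$ sign vectors in $\{-1,0,1\}^M$.*

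**Theorem 11** *Let $\varepsilon>0$. Let $R\ge\sqrt\varepsilon$ bound the norms of all feasible points with duality measure at most $\varepsilon$ of all $d_\omega$, $\omega\in Z$. Put*
$$L=\log\frac{6R^2\Lambda}{\eta\varepsilon},\qquad N=K(\varepsilon)\Big(\frac{480\,\mathrm e\,n^2\bar nL}{\gamma\tau}\Big)^{p-1}.$$

*(a) The set $Z$ can be partitioned into at most $N$ cells with the following property. If $\omega$ and $\tilde\omega$ lie in the same cell, then the warm start to $d_{\tilde\omega}$ is admissible from every iterate for $d_\omega$ with $\mu\ge\varepsilon$ and norm at most $R$.*

*(b) If every $d_\omega$ can be reached by an admissible warm start from a family of feasible iterates with $\mu\le\varepsilon$, then this family has at least $K(\varepsilon)$ members.*

**Proof:** (a) Fix $K(\varepsilon)$ charts as in the definition, and assign to each weight the first one that is $\varepsilon$-valid there. Put
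$$\sigma=\frac{\eta\varepsilon}{3R},\qquad\sigma'=\frac\sigma{2R\Lambda},\qquad t_l=(1+\eta)^l\quad(0\le l\le\lceil2L/\eta\rceil).$$
The last $t_l$ is at least $\mathrm e^L$. So the thresholds $\sigma t_l$ reach $R$, and the thresholds $\sigma't_l$ reach $1$.

For a chart with denominator $q$, consider the polynomials
$$q,\qquad P-\sigma t_lq,\qquad\omega_j-\sigma't_l ,$$
where $P$ runs through the $2n$ numerators of $x^\circ$ and $s^\circ$. Since $L/\eta\ge3$, their number $M$ satisfies $k\le M\le3(2n+p)L/\eta$. A cell consists of the weights with a given chart and a given sign vector of these polynomials. As $(2n+p)/k\le4n$, Warren's theorem bounds the number of cells by
$$K(\varepsilon)\,(96\,\mathrm en^2L/\eta)^k=N .$$

Take two weights in one cell. For each $x_i^\circ$ and $s_i^\circ$, the two values either both lie in $[0,\sigma]$ or differ by a factor of at most $1+\eta$. The same holds for each $\omega_j$, with $\sigma'$ in place of $\sigma$. So Lemma 8 applies.

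(b) Fix an iterate of the family, and regard the solution of (2) as a function of the target weight. Only the first $n$ equations depend on that weight, and they do so affinely. By Cramer's rule, the warm-start point is a chart. By Lemma 2, this chart is $\varepsilon$-valid wherever the warm start is admissible. □

Suppose that $d_\omega$ is strictly feasible for all $\omega$ in the closure of $Z$. By Remark 1, one $R$ then serves for all small $\varepsilon$. By Lemma 7, $N=O(\log^{p-1}(1/\varepsilon))$ for each such problem. A grid of weights based on [12, Theorem 12] has order $\varepsilon^{-(p-1)}$ points.

### 6.2 The Algorithm

Neither the charts nor the cells have to be computed. The following rule accepts the weights in any order, including one chosen adaptively.

> **Algorithm Reuse**
>
> **(S0)** Start with an empty list of stored iterates.
>
> **(S1)** Receive the next weight $\omega$.
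>
> **(S2)** If the warm start from some stored iterate to $d_\omega$ is admissible, return the warm-start point and go to (S1).
>
> **(S3)** Compute an iterate for $d_\omega$ with $\mu=\varepsilon$. Store it, return it, and go to (S1).

**Corollary 12** *In the setting of Theorem 11, suppose that (S3) always yields an iterate of norm at most $R$. Then (S3) is executed at most $N$ times, and each returned point has duality measure at most $\varepsilon$ and residual norm at most $\kappa\varepsilon$.*

*If $p=2$ and the weights arrive in increasing order of $\omega_1$, it suffices to test the last stored iterate in (S2). Then (S3) is executed $O(N)$ times.*

**Proof:** By Theorem 11(a), no two stored iterates have weights in the same cell. The accuracy follows from Lemma 2.

For $p=2$, cut $]0,1[$ at the real roots of all nonzero polynomials used in the proof of Theorem 11(a). Cut it also at the roots of the $O(n)$ polynomials per chart, of degree at most $2n$, whose signs decide $\varepsilon$-validity. This gives $O(N)$ points and open intervals, each contained in one cell. The weights visit them in order, and each of them causes at most one execution of (S3). □

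In the general case, (S2) may cost up to $N$ linear systems per weight. In the bicriteria case with ordered weights it costs one.

### 6.3 A Lower Bound

Theorem 11(b) shows that the factor $K(\varepsilon)$ is needed for every problem. The power of the logarithm is needed in general, even when $K$ depends only on $p$.

**Theorem 13** *Let $n=p-1$, $m=0$ and $Q_j=I$ for all $j$, and let the linear term of $d_\omega$ have the entries $\omega_i-1/p$, $i=1,\dots,n$. Then $K\le2^{p-1}$. Suppose that $2p\sqrt{n\varepsilon}\le1$, and that every $d_\omega$ can be reached by an admissible warm start from a family of feasible iterates with $\mu\le\varepsilon$. Then the family has at least*
$$\left(\frac{\log\big(1/(2p\sqrt{n\varepsilon})\big)}{\log(9/\theta)}\right)^{p-1}$$
*members.*

**Proof:** The solution is $x_i=\max\{1/p-\omega_i,0\}$, $s_i=\max\{\omega_i-1/p,0\}$. It has $2^{p-1}$ affine pieces.

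Consider the weights with $\omega_i=1/p-y_i$ for $i\le n$, where each $y_i$ has the form $\sqrt{n\varepsilon}\,(9/\theta)^l$ with an integer $l\ge0$ and is at most $1/(2p)$. They lie in $Z$, and their number is at least the stated bound.

An admissible warm-start point for such a weight satisfies
$$\tilde s_i=\tilde x_i-y_i>0,\qquad\tilde x_i\tilde s_i\le n\varepsilon\le y_i^2 .$$
Hence $y_i<\tilde x_i<2y_i$. By Lemma 2 and $1-\tau\ge\theta/2$, the iterate it comes from satisfies $\theta x_i/2\le\tilde x_i\le2x_i$. It follows that
$$y_i/2<x_i<4y_i/\theta .$$
Two different weights of our collection have, for some $i$, values $y_i$ in ratio at least $9/\theta$. So no iterate serves two of them. □

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. In *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*, 2022.

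[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

[3] E. Bergou, Y. Diouane, and V. Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979, 2020.

[4] Y. Chen, P. Goulart, and C. Jones. A warmstarting technique for general conic optimization in interior point methods. arXiv:2512.00693, 2025.

[5] M. Cummins, M. Santamaria, and B. O'Donoghue. Strongly monotone central path equations for quadratic cone programs. arXiv:2611.18403, 2026.

[6] F. Ekbatani, B. Natura, and L. A. Végh. Circuit imbalance measures and linear programming. In *Surveys in Combinatorics 2022*. Cambridge University Press, 2022.

[7] J. Fliege. An efficient interior-point method for convex multicriteria optimization problems. *Mathematics of Operations Research*, 31:825–845, 2006.

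[8] J. Fliege and A. Heseler. Constructing approximations to the efficient set of convex quadratic multiobjective problems. Ergebnisberichte Angewandte Mathematik 211, Universität Dortmund, 2002.

[9] M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584, 2026.

[10] J. Giesen, S. Laue, J. K. Müller, and S. Swiercy. Approximating concavely parameterized optimization problems. In *Advances in Neural Information Processing Systems 25*, 2012.

[11] K. Harish. Warm-start interior-point methods for online second-order cone programming. arXiv:2607.24778, 2026.

[12] C. Heermann, B. Weyers, and J. Fliege. A new adaptive algorithm for convex quadratic multicriteria optimization. Preprint, Universität Dortmund, April 2004.

[13] L. H. Loomis. A note on the Hilbert transform. *Bulletin of the American Mathematical Society*, 52:1082–1086, 1946.

[14] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

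[15] K. G. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 19:213–219, 1980.

[16] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences Paris*, 316:573–577, 1993.

[17] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

[18] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, 159:177–184, 1993.

[19] S. J. Wright. *Primal-Dual Interior-Point Methods*. SIAM, Philadelphia, 1997.

[20] E. A. Yıldırım. An interior-point perspective on sensitivity analysis in semidefinite programming. *Mathematics of Operations Research*, 28:649–676, 2003.

[21] E. A. Yıldırım and M. J. Todd. Sensitivity analysis in linear programming and semidefinite programming using interior-point methods. *Mathematical Programming*, 90:229–261, 2001.

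[22] E. A. Yıldırım and M. J. Todd. An interior-point approach to sensitivity analysis in degenerate linear programs. *SIAM Journal on Optimization*, 12:692–714, 2002.

[23] E. A. Yıldırım and S. J. Wright. Warm-start strategies in interior-point methods for linear programming. *SIAM Journal on Optimization*, 12:782–810, 2002.
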